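# Deciding Equivalence across Logics of Finite Data Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over finite data words, satisfiability is decidable for future-time LTL with the freeze quantifier and 1 register, for its past-time mirror image, and for first-order logic with 2 variables. Implication between a sentence of one of these logics and a sentence of another is undecidable. We show that equivalence is nevertheless decidable. The reason is that the language of every one-way alternating automaton with 1 register satisfies a finite recurrence, which determines membership of a long word from a bounded prefix and from membership of boundedly many shorter words. Such an automaton can therefore be compared for equivalence with any formalism that has decidable emptiness, can test prefixes, and is effectively closed under Boolean operations and prefix rewriting. The argument covers ordered data, and shows that equivalence between future-time and past-time metric temporal logic is decidable over finite timed words, in the pointwise semantics. In contrast, whether a future-time sentence with 1 register has some equivalent in the past-time logic, or in the two-variable logic, is $\Sigma^0_1$-complete.

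## 1. Introduction

### Context

In a data word, each position carries a letter from a finite alphabet and a datum from an infinite set. Over finite data words, two logics are standard starting points for decidability results. One is first-order logic with 2 variables, FO² [Bojańczyk et al. 2011]. The other is future-time LTL with the freeze quantifier and 1 register, which Demri and Lazić [2009] decided by a translation to one-way alternating automata with 1 register. Reversing words gives a third decidable logic, with past-time operators only.

Both lines of work have been extended, for example by quantification over data [Figueira 2012], ordered data [Figueira et al. 2010], nested data [Decker and Thoma 2016] and richer two-variable logics [Guha et al. 2026]. However, the lines cannot be merged. Demri and Lazić describe runs of faulty counter machines by a future-time sentence, and exclude the faults by a single property which belongs to both of the other logics. Hence implication between any two of the three logics is undecidable.

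That leaves the following question, which to our knowledge has not been considered.

> Given sentences from two different logics among the three, can we decide whether they say the same thing?

For instance, a requirement may be written in future time and monitored in past time, and one would like to know that the monitor is exact. Equivalence between automata with 1 register and deterministic register automata is known to be decidable, by checking two inclusions (see [Kaminski and Francez 1994; Demri and Lazić 2009] and [Clemente et al. 2022, Corollary 3.6]). Here, both inclusions are undecidable.

### Contribution

We answer the question positively for all three pairs. The situation thus resembles that of deterministic pushdown automata [Friedman 1976; Sénizergues 2001], although the proof is unrelated.

The main step is a structure theorem for the language $L$ of a one-way alternating automaton with 1 register. There is a number $k$ such that, for words longer than $k$, membership in $L$ is determined by the first $k$ positions and by membership in $L$ of the words obtained by rewriting those positions to fewer than $k$. This *recurrence* refers only to $L$, and not to the automaton. It can therefore be checked inside the other logic, and the two formalisms never need to be combined.

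We obtain the following results, all for finite words.

- Equivalence with such an automaton is decidable for every formalism that has decidable emptiness and a few effective closure properties (Theorem 4.2). This holds for unordered and for ordered data.
- For any two of the three logics, we determine exactly which Boolean relationships between their sentences are decidable (Corollary 4.4 and Theorem 5.1).
- Equivalence between future-time and past-time metric temporal logic (MTL), in the pointwise semantics, is decidable (Theorem 4.5). This strengthens decidability of satisfiability for future-time MTL [Ouaknine and Worrell 2007].
- Whether a future-time sentence is expressible in the past-time logic, or in FO², is $\Sigma^0_1$-complete. When it is expressible, the size of the translation has no computable bound (Theorem 5.3).

Some of the ideas have precedents. Expressing left quotients of a language by other left quotients is the principle of residual automata [Denis et al. 2002], which have alternating [Berndt et al. 2017] and nondeterministic register [Moerman and Sammartino 2020] versions. Jančar et al. [2001] compare a system with a finite-state specification by checking a finite characteristic property of the latter. Well-quasi-orders are the usual tool for 1 register or 1 clock [Ouaknine and Worrell 2007; Lasota and Walukiewicz 2008; Demri and Lazić 2009]. We apply them to pairs of suffixes, in order to bound the prefixes needed to tell two suffixes apart.

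### Organisation

Section 2 fixes definitions and lists the published results that we use. Recurrences are the subject of Section 3. Sections 4 and 5 contain the decision procedures and the hardness results, and Section 6 collects them.

## 2. Preliminaries

### 2.1 Data Words

Our data words are finite and nonempty. We write them as $\sigma=(a_0,d_0)\cdots(a_{l-1},d_{l-1})$, with letters from a finite alphabet $\Sigma$ and data from some linearly ordered set $D$. A *class* is a maximal set of positions with equal data. We work in two settings.

- In the *unordered* setting, two words are identified if they have the same letters and the same equalities between data. The order on $D$ is then invisible, and may be chosen as convenient.
- In the *ordered* setting, they must also have the same comparisons by $<$.

In both settings, there are finitely many words of each length. For a data word $\pi$, let $[\pi]$ be the language of all words with prefix $\pi$.

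### 2.2 Logics

The three logics are interpreted in the unordered setting.

A *future sentence* is a sentence of $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$, evaluated at the first position. It is built from letters, Boolean operators, next ($\mathtt X$), non-strict until ($\mathtt U$), the operator $\downarrow$ which stores the current datum in the register, and the atom $\uparrow$ which says that the current datum equals the stored one. The operators $\mathtt F$ and $\mathtt G$ are the usual abbreviations.

A *past sentence* uses $\mathtt X^{-1}$ and $\mathtt U^{-1}$ instead, and is evaluated at the last position.

FO² is first-order logic with two variables ranging over positions. It has predicates for letters, $x<y$, equality of data $x\sim y$, and $y=x+j$ for all constants $j$.

**Example 2.1.** The property that no $a$ is followed by a $b$ in the same class is expressed by each of
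$$\mathtt G(a\Rightarrow{\downarrow}\neg\mathtt{XF}(b\wedge{\uparrow})),\qquad \mathtt G^{-1}(b\Rightarrow{\downarrow}\neg\mathtt X^{-1}\mathtt F^{-1}(a\wedge{\uparrow})),$$
$$\neg\exists x\exists y\,(x<y\wedge x\sim y\wedge P_a(x)\wedge P_b(y)).$$

### 2.3 Register Automata

A *forward automaton* is a one-way alternating automaton with 1 register, as in [Demri and Lazić 2009]. It has a finite set $Q$ of locations. It starts at the first position, in its initial location, with the register undefined (written $\mathit{nil}$). Each location does one of the following:

- branch according to a test;
- store the current datum;
- branch conjunctively or disjunctively;
- accept or reject;
- move to the next position, with a specified verdict if there is none.

A test asks for the current letter, whether the position is the last, or whether the register equals the current datum. In the ordered setting, it may also ask whether the register is smaller than the current datum. Both register tests fail on $\mathit{nil}$. Every cycle of locations contains a move, so acceptance from a given position, location and register content is defined by a terminating recursion.

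A *backward automaton* is the same device run from the last position towards the first.

We shall use the following known results.

**Theorem 2.2.**

(a) *Forward automata are effectively closed under Boolean operations, and future sentences translate effectively to forward automata. The same holds for backward automata and past sentences.*

(b) *In both settings, emptiness is decidable for forward automata and for backward automata.*

(c) *Satisfiability for FO² is decidable.*

(d) *Satisfiability for future sentences is not primitive recursive.*

(e) *The following problem is $\Sigma^0_1$-hard. Given a future sentence and sets of letters $A_1,B_1,\dots,A_n,B_n$, decide whether the sentence has a model in which, for each $c$, every position with a letter in $B_c$ is preceded by a position of the same class with a letter in $A_c$.*

Part (a) is [Demri and Lazić 2009, Theorems 2.7 and 4.1], and order tests do not affect the Boolean constructions. Part (b) is Theorem 4.4 there for unordered data, and is due to Figueira et al. [2010] for ordered data, up to inessential differences of syntax. Part (c) is from [Bojańczyk et al. 2011]. Parts (d) and (e) are Theorem 5.2 and the first reduction in the proof of Theorem 5.4 in [Demri and Lazić 2009].

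## 3. Automata with 1 Register versus Recurrences

Everything in this section holds in both settings.

We need to rewrite a prefix using its own data and some new data. To obtain the latter, we order $D\times\mathbb Z$ lexicographically and identify $d\in D$ with $(d,0)$. For $z\ne0$, the pair $(d,z)$ is then a new datum close to $d$.

A *pattern* of arity $n$ is a nonempty word $\theta$ over $\Sigma\times\{0,\dots,n-1\}\times\mathbb Z$. In an entry $(a,i,z)$, we call $i$ the *index* and $z$ the *offset*. For $\bar d=(d_0,\dots,d_{n-1})$, let $\theta[\bar d]$ be the data word obtained by replacing each $(a,i,z)$ by $(a,(d_i,z))$.

Suppose that $\theta$ has arity $k$, and that $\sigma=(a_0,d_0)\cdots(a_{k-1},d_{k-1})\,v$ with $v$ nonempty. We put
$$\theta(\sigma)=\theta[d_0,\dots,d_{k-1}]\;v .$$
This respects the identification of words. For a language $K$, let
$$\theta^{-1}K=\{\sigma : |\sigma|>k\text{ and }\theta(\sigma)\in K\}.$$
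A pattern of arity $k$ is *short* if its length and the absolute values of its offsets are less than $k$. There are finitely many short patterns of each arity, and they satisfy $|\theta(\sigma)|<|\sigma|$.

A *recurrence of order $k\ge1$* is a Boolean formula $R$ whose variables are the data words of length $k$ and the short patterns of arity $k$. Let $R[K]$ be the language obtained by reading each word $\pi$ as $[\pi]$ and each pattern $\theta$ as $\theta^{-1}K$. We say that $K$ *satisfies* $R$ if $K$ and $R[K]$ agree on all words longer than $k$.

**Example 3.1.** Over a singleton alphabet, the language $L$ of words with pairwise distinct data satisfies a recurrence of order 2:
$$d_0d_1v\in L\iff d_0\ne d_1\ \text{ and }\ d_0v\in L\ \text{ and }\ d_1v\in L .$$

The language "every $b$ is preceded by an $a$ in the same class" satisfies no recurrence. Given $k$, let $u$ consist of $k$ letters $a$ with distinct data, and let $v$ consist of $k$ letters $b$ with those same data. Let $v'$ be $v$ followed by a $b$ with a new datum. Then $uv$ is in the language and $uv'$ is not. However, the two words have the same prefix of length $k$, and every short pattern takes both outside the language.

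**Theorem 3.2.** *If two languages satisfy the same recurrence of order $k$ and agree on words of length at most $k$, then they are equal.*

*Proof.* Let $\sigma$ be a shortest word on which they disagree. Then $|\sigma|>k$, and they agree on $\theta(\sigma)$ for each short $\theta$ of arity $k$. The recurrence therefore gives the same verdict on $\sigma$ for both languages, a contradiction. ∎

The next theorem is the basis of all our decision procedures.

**Theorem 3.3.** *The language of every forward automaton satisfies a recurrence.*

*Proof.* Let the automaton have locations $Q$ and language $L$. We first summarise what a suffix contributes to acceptance. We then show that two summaries which can be told apart can be told apart by a pattern of bounded size, and deduce the recurrence.

For a data word $v$ with data in $D$, and for $e\in(D\times\mathbb Z)\cup\{\mathit{nil}\}$, let $W_v(e)$ be the set of locations from which the automaton accepts when placed at the first position of $v$ with register content $e$. Comparisons of $(d,z)$ with elements of $D$ depend on $z$ only through its sign, so the same is true of $W_v(d,z)$.

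Let $\bar d=(d_0,\dots,d_{n-1})$ be a strictly increasing tuple from $D$, with $n\ge1$. The *profile* of $v$ at $\bar d$ is the word of length $n$, over the finite alphabet $C=\mathcal P(Q)^4$, whose $i$th letter is
$$\big(W_v(\mathit{nil}),\ W_v(d_i,-1),\ W_v(d_i,0),\ W_v(d_i,1)\big).$$

**(I)** *For $\theta$ of arity $n$, whether $\theta[\bar d]\,v\in L$ depends only on $\theta$ and the profile of $v$ at $\bar d$.*

Since $\bar d$ is strictly increasing, the data in $\theta[\bar d]$ compare exactly as the pairs $(i,z)$ in $\theta$ do. No position of $\theta[\bar d]$ is the last of the whole word. So $\theta$ determines the outcomes of all tests made at those positions. A branch which leaves them arrives at the first position of $v$ with register content $\mathit{nil}$ or some $(d_i,z)$, and the profile says whether it accepts. This proves (I).

For a profile $c$, write $\mathrm{val}(\theta,c)$ for the truth value given by (I). We say that $\theta$ *separates* two profiles $c,c'$ of length $n$ if $\mathrm{val}(\theta,c)\ne\mathrm{val}(\theta,c')$.

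**(II)** *There is $k\ge1$ such that any two profiles separated by some pattern are separated by a pattern whose length and absolute offsets are less than $k$.*

Let $\iota:\{0,\dots,m-1\}\to\{0,\dots,n-1\}$ be strictly increasing. For $\theta$ of arity $m$, let $\theta^\iota$ be the pattern of arity $n$ obtained by applying $\iota$ to the indices. If $c$ is the profile of $v$ at $\bar d$, then its subword $c\circ\iota$ is the profile of $v$ at $\bar d\circ\iota$. Since $\theta^\iota[\bar d]=\theta[\bar d\circ\iota]$, we have
$$\mathrm{val}(\theta^\iota,c)=\mathrm{val}(\theta,c\circ\iota).\tag{$*$}$$

Regard a pair of profiles of equal length as a word over $C\times C$. By Higman's Lemma [Higman 1952], the set of separated pairs has finitely many minimal elements in the subword order. Choose a separating pattern for each of them, and let $k$ exceed all lengths and absolute offsets of the chosen patterns.

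Any separated pair $(c,c')$ has a minimal separated pair $(c\circ\iota,c'\circ\iota)$ as a subword. If $\theta$ was chosen for the latter, then $\theta^\iota$ separates $c$ and $c'$ by $(*)$. It has the same length and offsets as $\theta$, which proves (II).

**(III)** *Suppose that $\sigma$ and $\sigma'$ are longer than $k$ and have the same prefix of length $k$. If $\theta(\sigma)\in L\Leftrightarrow\theta(\sigma')\in L$ for every short $\theta$ of arity $k$, then $\sigma\in L\Leftrightarrow\sigma'\in L$.*

Write $\sigma=uv$ and $\sigma'=u'v'$ with $|u|=|u'|=k$. We may assume that the data of $u$ and $u'$ are ordered alike: in the unordered setting, we choose the invisible order so that they are. Let $\bar d$ and $\bar d'$ list the distinct data of $u$ and $u'$ in increasing order, and let $n$ be their common length. There is a single pattern $\theta_0$, with all offsets zero, such that $u=\theta_0[\bar d]$ and $u'=\theta_0[\bar d']$.

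If exactly one of $\sigma,\sigma'$ is in $L$, then $\theta_0$ separates the profile of $v$ at $\bar d$ from the profile of $v'$ at $\bar d'$. Let $\theta_1$ be a separating pattern as in (II). For each $i<n$, choose a position $j_i<k$ which carries the $i$th entry of $\bar d$ in $u$, and hence the $i$th entry of $\bar d'$ in $u'$. Replacing each index $i$ in $\theta_1$ by $j_i$ gives a short pattern $\theta$ of arity $k$ with
$$\theta(\sigma)=\theta_1[\bar d]\,v\qquad\text{and}\qquad\theta(\sigma')=\theta_1[\bar d']\,v' .$$
Exactly one of these two words is in $L$, contrary to the hypothesis. This proves (III).

By (III), membership in $L$ of a word longer than $k$ is a function of its membership in the finitely many languages $[\pi]$ and $\theta^{-1}L$, where $|\pi|=k$ and $\theta$ is short of arity $k$. Any Boolean formula for that function is a recurrence satisfied by $L$. ∎

## 4. Upper Complexity Bounds

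A *formalism* is a set of finite descriptions, each denoting a language of data words. We call it *admissible* if:

- **(A1)** a description of $[\pi]$ is computable from $\pi$;
- **(A2)** it is effectively closed under Boolean operations;
- **(A3)** a description of $\theta^{-1}K$ is computable from $\theta$ and a description of $K$;
- **(A4)** its emptiness problem is decidable.

Conditions (A1) and (A3) concern only boundedly many positions, so they are mild.

**Theorem 4.1.** *Forward automata and backward automata are admissible in both settings, and FO² is admissible in the unordered setting.*

*Proof.* Conditions (A2) and (A4) hold by Theorem 2.2.

For (A1), the language $[\pi]$ is a Boolean combination of statements about the existence of a fixed position, its letter, or the comparison of data at two fixed positions. A forward automaton finds position $i$ by counting. A backward automaton can branch on whether it is at position $i$: it guesses the answer, and verifies it in a conjunctive branch which attempts $i+1$ moves. In FO², position $i$ is defined by a formula $\mathit{pos}_i(x)$.

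For (A3), let $\theta$ have arity $k$. By (A1) and (A2), it suffices to treat words $\sigma=\pi v$, where $\pi$ is a fixed word of length $k$ and $v$ is nonempty. Let $\bar d=(d_0,\dots,d_{k-1})$ be the data at the first $k$ positions. All visible comparisons within $\theta[\bar d]$ are determined by $\pi$ and $\theta$.

*Forward automata.* Unfold the definition of acceptance over the positions of $\theta[\bar d]$. This expresses acceptance of $\theta(\sigma)$ as a computable Boolean combination of statements $q\in W_v(\mathit{nil})$ and $q\in W_v(d_i,z)$, in the notation of the proof of Theorem 3.3.

To check the former on $\sigma$, move to position $k$ and run the given automaton from $q$. To check the latter, do the same, but store the datum at position $i$ on the way. If $z\ne0$, modify the register tests until the next store: the equality test fails, and if $z<0$ the test "smaller" is replaced by "smaller or equal".

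*Backward automata.* Run the given automaton on $\sigma$ until it moves left from position $k$. So far it behaves as on $\theta(\sigma)$, since $v$ is a proper suffix of both words.

Its register now contains $\mathit{nil}$ or a datum of $v$. The outcomes of the register tests against $(d_i,z)$ are therefore determined by $z$ and their outcomes against $d_i$. Hence acceptance over $\theta[\bar d]$ is a computable Boolean function of the location reached and of the outcomes of the register tests at positions $0,\dots,k-1$ of $\sigma$. Each outcome can be checked by a branch which makes at most $k$ moves.

*FO².* Let $\mu$ assign to each variable either a position of $\theta$ or the symbol $*$, which means that the variable ranges over $v$. We translate each formula $\psi$ about $\theta(\sigma)$ to a formula $\psi^\mu$ about $\sigma$, in which only starred variables may occur free. The translation commutes with Boolean operators, and
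$$(\exists x\,\psi)^\mu=\bigvee_{p<|\theta|}\psi^{\mu[x\mapsto p]}\ \vee\ \exists x\Big(\bigwedge_{i<k}\neg\mathit{pos}_i(x)\wedge\psi^{\mu[x\mapsto *]}\Big).$$

An atom with only starred variables is unchanged. An atom with no starred variable has a truth value determined by $\pi$ and $\theta$. In the remaining case, say $\mu(x)=p$ and $\mu(y)=*$, and let $(a,i,z)$ be the entry of $\theta$ at $p$. Then:

- $x<y$ is true, and $y<x$ and $x=y+j$ are false;
- $y=x+j$ becomes $\mathit{pos}_{k+p+j-|\theta|}(y)$ if $p+j\ge|\theta|$, and is false otherwise;
- $x\sim y$ becomes $\exists x\,(\mathit{pos}_i(x)\wedge x\sim y)$ if $z=0$, and is false otherwise.

The result has two variables, and is correct by induction on $\psi$. ∎

We can now prove the main result.

**Theorem 4.2.** *Fix either setting and an admissible formalism. It is decidable whether a given forward automaton and a given description in the formalism have the same language of finite data words.*

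*Proof.* In an admissible formalism, two properties of a given language $K$ are decidable.

- $K$ satisfies a given recurrence $R$ of order $k$ iff the symmetric difference of $K$ and $R[K]$ is disjoint from $\bigcup_{|\pi|=k+1}[\pi]$.
- $K$ contains a given word $\sigma$ iff $(K\cap[\sigma])\setminus\bigcup_{|\pi|=|\sigma|+1}[\pi]$ is nonempty.

Let $L$ be the language of the automaton, and $K$ that of the description. Enumerate recurrences until one is found that $L$ satisfies. Each trial is effective by Theorem 4.1, and the search ends by Theorem 3.3. Let $R$ be the recurrence found, and $k$ its order.

Now check that $K$ satisfies $R$, and that $K$ and $L$ agree on the finitely many words of length at most $k$. Both conditions are necessary for $K=L$, and together they are sufficient by Theorem 3.2. ∎

**Corollary 4.3.** *Over finite unordered data words, equivalence is decidable between any two of the following: future sentences, past sentences, forward automata, backward automata and FO² sentences. Over finite ordered data words, it is decidable between forward and backward automata.*

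*Proof.* Use Theorems 2.2(a), 4.1 and 4.2. To compare a backward automaton with an FO² sentence, first reverse both. ∎

More generally, let $B(\bar p;\bar q)$ be a fixed Boolean formula, and fix two of the three logics. The problem $\mathrm{Valid}(B)$ asks, given tuples of sentences $\bar\phi$ from the first logic and $\bar\psi$ from the second, whether every finite data word satisfies $B(\bar\phi;\bar\psi)$. We call $B$ *rectangular* if, for all tuples of truth values,
$$B(\bar a;\bar b)\wedge B(\bar a;\bar b')\wedge B(\bar a';\bar b)\ \text{ implies }\ B(\bar a';\bar b').$$
For example, $p\Leftrightarrow q$ is rectangular and $p\Rightarrow q$ is not. Theorem 5.1 will show that the next result covers all decidable cases.

**Corollary 4.4.** *If $B$ is rectangular, then $\mathrm{Valid}(B)$ is decidable.*

*Proof.* View $B$ as a bipartite graph on tuples of truth values. Rectangularity makes each connected component complete. So $B$ is a union of products $X_h\times Y_h$, where the $X_h$ are pairwise disjoint and so are the $Y_h$.

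Let $\Phi_h$ say that the value of $\bar\phi$ is in $X_h$, and let $\Psi_h$ say that the value of $\bar\psi$ is in $Y_h$. Then $B(\bar\phi;\bar\psi)$ is valid iff $\bigvee_h\Phi_h$ is valid and each $\Phi_h$ is equivalent to $\Psi_h$. ∎

We turn to real time. A *finite timed word* is a nonempty sequence $(a_0,t_0)\cdots(a_{l-1},t_{l-1})$ with nondecreasing nonnegative real timestamps. Future-time MTL has letters, Boolean operators and $\mathtt U_I$, where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. In the pointwise semantics, $\phi\,\mathtt U_I\,\psi$ holds at $i$ iff there is $j>i$ such that $t_j-t_i\in I$, $\psi$ holds at $j$, and $\phi$ holds strictly between $i$ and $j$. Past-time MTL is the mirror image.

The encoding below is a variant of that of Figueira et al. [2010], arranged so that it can be read in either direction.

**Theorem 4.5.** *It is decidable whether a future-time MTL formula, evaluated at the first position, and a past-time MTL formula, evaluated at the last position, hold in the same finite timed words in the pointwise semantics.*

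*Proof.* Let $M$ bound the finite endpoints in both formulae. Encode a timed word by the ordered data word whose $i$th datum $f_i$ is the fractional part of $t_i$, and whose $i$th letter is $(a_i,g_i)$, where
$$g_0=0,\qquad g_i=\min(\lfloor t_i\rfloor-\lfloor t_{i-1}\rfloor,\ M+1)\quad(i>0).$$

Let $V$ consist of the ordered data words over this alphabet in which $g_0=0$, and $f_{i-1}\le f_i$ whenever $i>0$ and $g_i=0$. Every encoding is in $V$. Conversely, every word in $V$ is an encoding: embed its data in $[0,1)$ and put $t_i=g_0+\dots+g_i+f_i$. The language $V$ is recognised by a forward automaton and by a backward automaton.

For $i<j$, let $s=\min(g_{i+1}+\dots+g_j,\ M+1)$. If $s=M+1$, then $t_j-t_i>M$. Otherwise, $t_j-t_i$ lies in $(s-1,s)$, $\{s\}$ or $(s,s+1)$ according as $f_j<f_i$, $f_j=f_i$ or $f_j>f_i$. Thus $s$ and one comparison of data determine whether $t_j-t_i\in I$.

By induction, each subformula of the future-time formula is now checked on encodings by a forward automaton, from any position and any register content. Boolean operators are handled by branching and dualisation. For $\phi\,\mathtt U_I\,\psi$, the automaton stores the current datum and moves right, keeping $s$ in its location. At each later position, it either checks the interval and $\psi$, or checks $\phi$ in a separate branch and moves on. It rejects if it runs out of positions.

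The past-time formula is treated in the same way by a backward automaton, which adds $g_j$ on leaving position $j$. The formulae are equivalent iff the intersections of the two languages with $V$ are equal. That is decidable by Corollary 4.3. ∎

## 5. Lower Complexity Bounds

In this section, data are unordered. We begin with consequences of the reductions of Demri and Lazić, which show that Corollary 4.4 is optimal.

**Theorem 5.1.** *Fix two distinct logics among future sentences, past sentences and FO². Over finite data words:*

(a) *equivalence between them is not primitive recursive;*

(b) *if $B$ is not rectangular, then $\mathrm{Valid}(B)$ is $\Pi^0_1$-complete.*

*Proof.* One of the two logics is temporal, and its sentences are unsatisfiable iff they are equivalent to the false sentence of the other. So (a) follows from Theorem 2.2(d) and reversal.

In (b), counterexamples can be enumerated, which gives membership in $\Pi^0_1$. The side condition in Theorem 2.2(e) is expressible by a past sentence and in FO². Using reversal for the remaining pair, we see that unsatisfiability of $\phi\wedge\psi$ is $\Pi^0_1$-hard, where $\phi$ is from the first logic and $\psi$ from the second.

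Suppose that $B$ holds at $(\bar a;\bar b)$, $(\bar a;\bar b')$ and $(\bar a';\bar b)$, but not at $(\bar a';\bar b')$. Choose each entry of $\bar\phi$ among $\top,\bot,\phi,\neg\phi$ so that $\bar\phi$ has value $\bar a'$ where $\phi$ holds and $\bar a$ elsewhere. Likewise, let $\bar\psi$ have value $\bar b'$ where $\psi$ holds and $\bar b$ elsewhere. Then $B(\bar\phi;\bar\psi)$ is valid iff $\phi\wedge\psi$ is unsatisfiable. ∎

**Remark 5.2.** The order of the recurrence in Theorem 3.3 has no primitive recursive bound. Suppose that $L$ satisfies $R$ of order $k$ and has no word of length at most $k+1$. Considering words of length $k+1$ shows that, for every prefix, $R$ is false when all its pattern variables are false. So the empty language satisfies $R$, and $L$ is empty by Theorem 3.2. A primitive recursive bound on $k$ would therefore contradict Theorem 2.2(d).

By Corollary 4.3, a translation of a sentence to another logic can be found whenever one exists. Our last result shows that its existence cannot be decided. The reduction uses boundedness of lossy machines, following [Dufourd et al. 1998; Mayr 2003]. Clemente et al. [2022] proved the analogous undecidability for translations to deterministic register automata.

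**Theorem 5.3.** *Over finite data words, it is $\Sigma^0_1$-complete whether a given future sentence is equivalent to some past sentence. The same holds with "backward automaton" or "FO² sentence" in place of "past sentence". In each case, no computable function of the future sentence bounds the size of the smallest equivalent, when one exists.*

*Proof.* For membership in $\Sigma^0_1$, enumerate candidates and apply Corollary 4.3. A computable size bound would leave finitely many candidates and make the problem decidable. So it suffices to prove hardness.

Let $\mathcal M$ be a deterministic Minsky machine with counters $1,\dots,n$, initially zero. By adding a counter which counts steps, we may assume that the sum of its counters is unbounded unless it halts. We construct a future sentence whose language $L$ is definable in all three ways if $\mathcal M$ halts, and in none otherwise.

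*A system of tokens.* A configuration consists of a location of $\mathcal M$ and a finite set of tokens with labels in $\{0,\dots,n\}$. Tokens labelled $c>0$ represent counter $c$, and tokens labelled $0$ are spare. The initial configuration has the initial location and no tokens. There are five kinds of step, of which the first three change the location as $\mathcal M$ does.

- An *increment* of $c$ relabels one token from $0$ to $c$.
- A *decrement* of $c$ relabels one token from $c$ to $0$.
- A *zero test* of $c$ requires that no token has label $c$.
- A *restart* requires that the current instruction is an increment and no token is spare. It makes all tokens spare, adds one new spare token, and returns to the initial location.
- An *idle* step changes nothing.

After its requirement has been checked, any step may also delete tokens. It may not delete the token relabelled by an increment or decrement, or the token added by a restart.

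**(I)** *If $\mathcal M$ halts, the number of tokens in reachable configurations is bounded. Otherwise, for every $N$, the configuration with the initial location and exactly $N$ tokens, all spare, is reachable.*

Divide a run into phases at its restarts. Until a token is deleted, a phase follows the computation of $\mathcal M$. Suppose that $\mathcal M$ halts and the sum of its counters never exceeds $b$. A phase beginning with $b$ tokens cannot enable a restart until some token has been deleted. Since a restart adds only one token, no phase begins with more than $b$. If $\mathcal M$ does not halt, then in a run without deletions or idle steps, every phase ends in a restart and gains a token. This proves (I).

*The sentence.* We encode a run $C_0\to\dots\to C_l$ in reverse, as a sequence of blocks $E_l\cdots E_1E_0$. The block $E_0$ is a single *header* position with the letter $\mathit{start}$. For $j>0$, the block $E_j$ consists of a header followed by one position for each token of $C_j$, in any order.

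The header's letter gives the kind, source location and target location of the step to $C_j$. A token's letter is $(c,c')$, where $c$ is its label in $C_j$, and $c'$ is its label in $C_{j-1}$ or the symbol $\mathit{new}$. Each token has its own datum, and so does each header.

The encodings of runs are exactly the words with the following properties.

1. The word begins with a header and ends with its only $\mathit{start}$. Every other header describes a step allowed by the instructions of $\mathcal M$. Its source is the target of the next header, where the target of $\mathit{start}$ is the initial location.
2. The token letters in each block fit its step. For an increment (decrement) of $c$, exactly one is $(c,0)$ (respectively $(0,c)$), and the others have equal components. For a zero test or an idle step, all have equal components. For a restart, all have first component $0$, and exactly one is $(0,\mathit{new})$. Moreover, for a zero test of $c$ (a restart), no token in the next block has first component $c$ (respectively $0$).
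3. Consecutive positions of a class are token positions in adjacent blocks.
4. A position with letter $(c,\mathit{new})$ is the last of its class. For a position with letter $(c,c')$, where $c'\ne\mathit{new}$, the next position of its class exists and has first component $c'$.

Properties 1 and 2 concern only letters in adjacent blocks, and are expressible with $\mathtt X$ and $\mathtt U$. Write $\mathit{hd}$, $\mathit{tok}$ and $\mathit{lab}_c$ for the disjunctions of all header letters, all token letters, and all token letters with first component $c$. Property 3 is
$$\mathtt G\,{\downarrow}\Big(\mathtt{XF}{\uparrow}\Rightarrow \mathit{tok}\wedge\mathtt X\big((\mathit{tok}\wedge\neg{\uparrow})\ \mathtt U\ (\mathit{hd}\wedge\neg{\uparrow}\wedge\mathtt X(\mathit{tok}\ \mathtt U\ (\mathit{tok}\wedge{\uparrow})))\big)\Big).$$
Property 4 is the conjunction, over labels $c$ and $c'$, of
$$\mathtt G\big((c,\mathit{new})\Rightarrow{\downarrow}\neg\mathtt{XF}{\uparrow}\big)\qquad\text{and}\qquad\mathtt G\big((c,c')\Rightarrow{\downarrow}\mathtt X(\neg{\uparrow}\ \mathtt U\ ({\uparrow}\wedge\mathit{lab}_{c'}))\big).$$
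Let $L$ be the language of the resulting sentence.

**(II)** *If $\mathcal M$ halts, then $L$ is defined by a past sentence, hence by a backward automaton, and also by an FO² sentence.*

Let $b$ bound the number of tokens, and put $m=2b+2$. Words in $L$ have two further properties.

5. Every block has at most $b+1$ positions.
6. Every position which is not the first of its class has a position of that class among the $m$ preceding ones.

Property 6 is directly expressible in both logics. Given property 6, properties 1–5 amount to forbidding finitely many factors of length at most $m+1$, some only at the beginning or end of the word.

An occurrence of a fixed factor is a conjunction of letter tests, data equalities and data inequalities at fixed distances. In a past sentence, these are written $\mathtt X^{-i}a$, $\mathtt X^{-i}{\downarrow}\mathtt X^{-j}{\uparrow}$ and $\mathtt X^{-i}{\downarrow}\mathtt X^{-j}\neg{\uparrow}$. In FO², the predicates $y=x+j$ do the same, with the two variables reused. Both logics can also require an occurrence to be at either end. This proves (II).

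For the rest of the proof, suppose that $\mathcal M$ does not halt. By (I), for all $r$ and $N$ there is a word $\sigma_{r,N}\in L$ which begins with $r$ idle blocks. These all have the same header letter and list the same $N$ tokens in the same order, each with letter $(0,0)$.

**(III)** *No backward automaton has language $L$.*

Suppose that one does, with locations $Q$. Write $\sigma_{1,N}=u_Nv_N$, where $u_N$ is the first block. Let $W_N(e)$ be the set of locations from which the automaton accepts at the last position of $u_N$ with register content $e$. If $e$ does not occur in $u_N$, then $W_N(e)=W_N(\mathit{nil})$. Acceptance of a word $u_Nv$ depends on $u_N$ only through $W_N(\mathit{nil})$ and the sets $W_N(e)$ for data $e$ of $v$.

For each $P\subseteq Q$, count the tokens $e$ of $u_N$ with $W_N(e)=P$. By Dickson's Lemma, there are $N<N'$ such that $W_N(\mathit{nil})=W_{N'}(\mathit{nil})$ and each count for $N'$ is at least the count for $N$.

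Rename the data of $u_{N'}$ so that $N$ of its tokens become the tokens of $u_N$, with the same associated sets of locations, and its other data do not occur in $v_N$. The automaton then accepts $u_{N'}v_N$, which violates property 4.

**(IV)** *No FO² sentence has language $L$.*

Suppose that $\psi$ does, and that it uses $y=x+j$ only for $j\le m$. The *type* of a position is the set of subformulae of $\psi$ with at most one free variable which hold there. Let $T$ bound the number of types, and put
$$r=2T+1,\qquad S=T^r2^T,\qquad N=(S+1)(m+1),\qquad\sigma=\sigma_{r,N}.$$
Types below are taken in $\sigma$.

For $i<r$ and $\alpha<N$, let $\langle i,\alpha\rangle$ be the position of token $\alpha$ in block $i$, both counted from the left starting at $0$. The *signature* of $\alpha$ consists of the sequence of types of $\langle0,\alpha\rangle,\dots,\langle r-1,\alpha\rangle$, and the set of types that its class has after the first $r$ blocks.

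Among the $S+1$ tokens $0,m+1,\dots,S(m+1)$, two have the same signature, say $\alpha<\beta$. Choose $i_0<i<i_1<r$ such that $\langle i_0,\alpha\rangle$, $\langle i,\alpha\rangle$ and $\langle i_1,\alpha\rangle$ have the same type. The three corresponding positions of $\beta$ have that type too.

Let $p=\langle i,\alpha\rangle$, and obtain $\sigma'$ from $\sigma$ by giving $p$ the datum of $\beta$. By property 3, $\sigma'\notin L$. Call a position *marked* if it is not $p$ and has the datum of $\alpha$ or $\beta$. Since both $\beta-\alpha$ and $N+1-(\beta-\alpha)$ exceed $m$, every marked position is at distance more than $m$ from $p$.

We show by induction that each subformula with at most one free variable holds at the same positions in $\sigma$ and $\sigma'$. The only nontrivial case is $\exists y\,\chi(x,y)$, where $\chi$ is a Boolean combination of binary atoms and smaller such subformulae.

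Suppose that $\chi(s,t)$ holds in one of the two words. By the induction hypothesis, it suffices to find $t'$ of the same type as $t$, such that $(s,t')$ satisfies in the other word the binary atoms that $(s,t)$ satisfies in the first. We can take $t'=t$ unless one of $s,t$ is $p$ and the other is marked. In those two cases, $s$ and $t$ are more than $m$ apart.

- *Case $t=p$.* If $s<p$, consider $\langle i_1,\alpha\rangle$ and $\langle i_1,\beta\rangle$. Both lie to the right of $p$ and have its type, and exactly one has the datum of $s$. So one of them serves as $t'$. If $s>p$, use block $i_0$ instead.
- *Case $s=p$.* The datum of $p$ is that of $\alpha$ in one word and that of $\beta$ in the other. So we need a marked $t'$ of the same type as $t$, on the same side of $p$, and belonging to the other of the two tokens. If $t=\langle i,\beta\rangle$, take $\langle i_1,\alpha\rangle$. Otherwise, $t'$ exists because the signatures are equal.

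Hence $\sigma'$ satisfies $\psi$, a contradiction. This proves (IV).

By (II)–(IV), the halting problem reduces to each of the three problems. ∎

## 6. Conclusion

The table summarises Corollary 4.3 and Theorems 5.1 and 5.3, for finite unordered data words and 1 register. The last row follows from the second by reversal. The implication column and the non-primitive recursiveness are consequences of [Demri and Lazić 2009].

| first logic | second logic | implication | equivalence | expressibility in the second |
|---|---|---|---|---|
| future | past | $\Pi^0_1$-complete | **decidable**, not primitive recursive | **$\Sigma^0_1$-complete** |
| future | FO² | $\Pi^0_1$-complete | **decidable**, not primitive recursive | **$\Sigma^0_1$-complete** |
| past | FO² | $\Pi^0_1$-complete | **decidable**, not primitive recursive | **$\Sigma^0_1$-complete** |

Both restrictions are needed. With 2 registers, or over infinite words, already equivalence of a future-time sentence with the false sentence is undecidable [Demri and Lazić 2009, Theorems 5.2 and 5.4].

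Two questions remain. Satisfiability for future sentences is decidable in Ackermannian time [Figueira et al. 2011], but our procedure tests emptiness of descriptions whose size already has no primitive recursive bound. We do not know whether equivalence across the logics is harder than satisfiability. Also, whether a given FO² sentence is expressible by a future sentence is in $\Sigma^0_1$ by Corollary 4.3, and we do not know whether it is decidable.
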